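\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Linearly Convergent Gradient-free Neural Network Training\\ at Every Tolerance, Without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating minimization trains a neural network through layerwise subproblems in place of backpropagation. Wang, Li and Zhao relax each activation constraint by a tolerance $\eps$ and give a linear rate for their mDLAM algorithm under two restrictions: 1) the objective is locally strongly convex, and 2) the tolerance is so large that no constraint is active. We remove both for a variant of their algorithm, called sDLAM. For ReLU networks with one hidden layer, one output and weight decay, we show that the tolerance itself creates the missing curvature. For every $\eps>0$, penalty parameter, width, dataset, convex loss and initial point, sDLAM converges linearly to a local minimizer. The contraction factor is $1-\min(\eps,1)/P$, where $P$ is polynomial in the problem parameters. For arbitrary depth and any number of outputs, including tanh and sigmoid networks, we prove linear convergence at every tolerance after almost every fixed offset of the layer equations, however small. With one hidden ReLU layer and the square loss, this only means almost every label matrix. Examples show that the error bound behind the unconditional result fails with zero tolerance, a second output, or a second hidden layer.
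\end{abstract}

\section{Introduction}
Neural networks are usually trained by stochastic gradient methods, which pass an error signal back through all layers. The signal can vanish on the way, and nonsmooth activations make these methods difficult to analyze.

Alternating minimization takes a different route. The input and output of each activation become variables, and the layer equations are penalized or relaxed, so that each update involves only neighboring layers \cite{cw,taylor,dladmm,zeng}. In this sense the method is gradient-free. Wang, Li and Zhao \cite{mdlam} penalize the linear equations with a parameter $\rho$ and allow each activation equation an error of at most $\eps$. Their monotonous Deep Learning Alternating Minimization (mDLAM) algorithm comes with two theorems. The first says that limit points are stationary with respect to the weights. The second, which is their main theorem, says that if the objective $F$ is locally strongly convex, then for each $\rho$ there exist $\eps>0$, $k_1$ and $C_1<1$ with
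\[
F^{k+1}-F^*\le C_1(F^{k-1}-F^*)\qquad(k>k_1).
\]
Here $F^k$ is the objective after $k$ iterations and $F^*$ is its limit.

This theorem leaves two challenges. \textbf{1. The tolerance cannot be prescribed.} The proof takes $\eps$ large enough to make all constraints inactive, whereas the relaxation approximates the network when $\eps$ is small. With active constraints, mDLAM can stop at nonstationary points (Proposition \ref{prop:stall}). \textbf{2. Strong convexity is not available.} With two or more hidden layers, or with one output and at least two hidden units, $F$ is strongly convex on no open set (Section \ref{sec:discussion}). Later work \cite{xbx} replaces this hypothesis by a Kurdyka--\L ojasiewicz (KL) exponent of $1/2$, but the exponent is again assumed.

We address both challenges with the slack DLAM (sDLAM) algorithm. Its main difference from mDLAM is that the error in an activation equation, rather than the output of the activation, is held fixed while the input moves. Our contributions are as follows:
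\begin{itemize}
\item We prove that every limit point of sDLAM is stationary in all variables jointly, for every $\rho$ and $\eps$.
\item For ReLU and leaky ReLU networks with one hidden layer, one output and weight decay, we prove linear convergence to a local minimizer for every $\eps>0$. There is no assumption on the data, the width or the initial point, and the loss only has to be convex and nonnegative. The rate is bounded in terms of the problem parameters. For the cross-entropy loss we also bound the total number of iterations.
\item For arbitrary depth and output dimension, we prove that the KL exponent is $1/2$ for almost every offset of the layer equations. This gives linear convergence from every initial point, at every $\rho$ and $\eps$.
\item We give three examples that mark the limits of the unconditional result.
\end{itemize}
The result for deep networks needs the offsets, and its constants are not explicit. None of the results asserts global optimality.

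Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} states the problem and the algorithm, and Section \ref{sec:convergence} gives the convergence results. Section \ref{sec:examples} contains the examples, and Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Three lines of work are relevant.

\textbf{Convergence of alternating minimization for deep learning:} Zeng et al.\ \cite{zeng} proved convergence of block coordinate descent to a critical point at rate $O(1/k)$, using the KL framework \cite{abs,palm,xuyin}. Zhang and Brand \cite{zb} gave an R-linear rate for a different lifting of ReLU networks. Akiyama \cite{akiyama} reached arbitrarily small loss for unregularized networks with linearly independent inputs. For the problem studied here, Yan et al.\ \cite{tiam} added further inertial steps to mDLAM and kept its separate updates of the two sides of each constraint. The closest extension of the theorem in \cite{mdlam} is due to Xu, Bao and Xing \cite{xbx}. Under the usual sufficient decrease condition, they obtain a linear rate when the KL exponent is at most $1/2$ and a sublinear rate otherwise. They do not determine the exponent.

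\textbf{Hidden convexity of shallow networks:} Weight decay on a ReLU network with one hidden layer leads to convex programs \cite{bach,pe}, and stationary points solve restricted versions of these programs \cite{wlp}. We take from this work the use of a dual variable to separate the hidden units. Convexity alone gives no linear rate, and the local linear rate of Chizat \cite{chizat} for related problems assumes nondegeneracy. Our new step is that a positive tolerance forces nondegeneracy. The mechanism resembles the easy case of the trust-region subproblem \cite{ms}, in which a linear term makes the Hessian of the Lagrangian positive definite.

\textbf{Error bounds and generic regularity:} The KL exponent $1/2$ is known for piecewise quadratic problems \cite{lipong} and for several linear network models \cite{cjw,jo}. Semialgebraic functions become nondegenerate after a generic linear perturbation in all variables \cite{dil}. Smooth network losses become Morse when each weight has its own generic decay coefficient \cite{bcl}. Both perturbations isolate the critical points. Ours leaves the regularizers unchanged, and the proof allows nonisolated critical points. It uses a real version of Teissier's idealistic Bertini argument \cite{teissier}.

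\section{Model and Algorithms}\label{sec:model}
\begin{table}[h]
\centering\small
\begin{tabular}{cl}
\hline
Notations&Descriptions\\\hline
$L$, $n_l$, $N$&Number of layers, width of layer $l$, number of samples.\\
$X$, $y$&Inputs (one sample per column) and labels.\\
$W_l$, $z_l$, $a_l$&Weights, activation inputs and activation outputs of layer $l$.\\
$h_l$, $e_l$&Entrywise activation and slack of layer $l$.\\
$R$, $\Omega_l$&Loss and regularizers.\\
$\rho$, $\eps$&Penalty parameter and tolerance.\\
$\|\cdot\|$, $\circ$, $\sgn$&Frobenius norm, entrywise product, sign with $\sgn(0)=1$.\\\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Inequality Approximation in Slack Variables}
The notation is collected in Table \ref{tab:notation}. Let $L\ge2$ and $a_0=X$. The training problem is the following.
\begin{problem}\label{prob:exact}
Minimize $R(z_L;y)+\sum_{l=1}^L\Omega_l(W_l)$ subject to $z_l=W_la_{l-1}$ for $l\le L$ and $a_l=h_l(z_l)$ for $l<L$.
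\end{problem}
\begin{assumption}\label{ass:basic}
The functions $R$ and $\Omega_l$ are finite, convex and nonnegative. Each $h_l$ is $1$-Lipschitz.
\end{assumption}
We write the relaxation in the variables $x=(\bW,\mathbf z,\mathbf e)$.
\begin{problem}\label{prob:relaxed}
Given $\rho>0$ and $\eps\ge0$, minimize
\[
F(x)=R(z_L;y)+\sum_{l=1}^L\Omega_l(W_l)+\frac\rho2\sum_{l=1}^L\|z_l-W_la_{l-1}-b_l\|^2,
\]
where $a_l=h_l(z_l)+e_l+b'_l$ and all entries of $e_l$ lie in $[-\eps,\eps]$, for $l<L$.
\end{problem}
The \emph{offsets} $b_l,b'_l$ are fixed matrices. They are needed only for Lemma \ref{lem:generic} and Theorem \ref{thm:deep}. With zero offsets, this is exactly Problem 2 of \cite{mdlam}. We set
\[
p_l=\rho(z_l-W_la_{l-1}-b_l),\qquad s_l=W_{l+1}^Tp_{l+1}.
\]
The partial gradients of the penalty, viewed as a function of $W_l$, $z_l$ and $a_l$, are $-p_la_{l-1}^T$, $p_l$ and $-s_l$.

The \emph{shallow case} means that the offsets vanish and
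\[
L=2,\quad n_2=1,\quad h_1(t)=h(t)=\max(t,\kappa t),\quad \Omega_l(W_l)=\tfrac\lambda2\|W_l\|^2,
\]
with $0\le\kappa<1$ and $\lambda>0$. In this case $w_i$ denotes the $i$-th entry of $W_2$.

\begin{algorithm}[t]
\caption{The sDLAM algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A feasible point $x^0$ and extrapolation weights $\omega^k\in[0,1]$.
\STATE In the shallow case, apply \eqref{eq:joint} once to $x^0$. Set $x^{-1}=x^0$.
\FOR{$k=0,1,2,\dots$}
\FOR{$l=1$ to $L$}
\STATE Update $W_l$ by \eqref{eq:W} with $\overline W_l=W_l^k+\omega^k(W_l^k-W_l^{k-1})$.
\STATE If \eqref{eq:test} fails, redo the update with $\overline W_l=W_l^k$.
\IF{$l<L$}
\STATE Update $z_l$ by \eqref{eq:z}.
\STATE Update $e_l$ by \eqref{eq:e} with $\overline e_l=e_l^k+\omega^k(e_l^k-e_l^{k-1})$.
\STATE If \eqref{eq:test} fails, redo the update with $\overline e_l=e_l^k$.
\ELSE
\STATE Update $z_L$ by \eqref{eq:zL}; in the shallow case use \eqref{eq:joint} instead.
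\ENDIF
\ENDFOR
\STATE Call the resulting point $x^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Alternating Optimization}
Algorithm \ref{alg} visits the blocks in the same order as mDLAM. Each update uses the latest values of the other blocks. An update of a block from $U$ to $U^+$, with extrapolated point $\overline U$, is accepted if
\begin{equation}\label{eq:test}
F(\text{before})-F(\text{after})\ge\frac\rho4\left(\|U^+-U\|^2+\|U^+-\overline U\|^2\right).
\end{equation}
Safeguards of this kind are standard \cite{lilin}. The Nesterov weights of \cite{mdlam} may be used for $\omega^k$, but no result below depends on this choice. Put $\theta_l=\rho(1+\|a_{l-1}\|^2)$ and $\tau_l=\rho(1+\|W_{l+1}\|^2)$. The subproblems are as follows.

\noindent\textbf{1. Update $W_l$.} With $\overline p_l$ the value of $p_l$ at $\overline W_l$,
\begin{equation}\label{eq:W}
W_l^{+}=\argmin_W\ \Omega_l(W)-\langle\overline p_la_{l-1}^T,W\rangle+\frac{\theta_l}2\|W-\overline W_l\|^2 .
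\end{equation}

\noindent\textbf{2. Update $z_l$ for $l<L$.} The slack is fixed, so $a_l$ follows $z_l$:
\begin{equation}\label{eq:z}
z_l^{+}\in\argmin_z\ \frac\rho2\|z-W_la_{l-1}-b_l\|^2-\langle s_l,h_l(z)\rangle+\frac{\tau_l}2\|z-z_l^k\|^2 .
\end{equation}
This splits into scalar problems $\min_t\frac M2(t-m)^2-s\,h_l(t)$ with $M=\rho+\tau_l$. For $h_l(t)=\max(t,\kappa t)$, one takes the better of $\max(0,m+s/M)$ and $\min(0,m+\kappa s/M)$.

\noindent\textbf{3. Update $e_l$.} With $\overline s_l$ the value of $s_l$ at $\overline e_l$,
\begin{equation}\label{eq:e}
e_l^+=\min\bigl(\max(\overline e_l+\overline s_l/\tau_l,-\eps),\eps\bigr).
\end{equation}

\noindent\textbf{4. Update $z_L$.} In general,
\begin{equation}\label{eq:zL}
z_L^+=\argmin_z\ R(z;y)+\frac\rho2\|z-W_La_{L-1}-b_L\|^2 .
\end{equation}
In the shallow case we minimize over $z_2$ and $e_1$ together. Let $f=W_2h(z_1)$ and $r=\eps\|W_2\|_1$. Then
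\begin{equation}\label{eq:joint}
z_2^+\in\argmin_z\ R(z;y)+\frac\rho2\sum_{n=1}^N\max(|z_n-f_n|-r,0)^2,\qquad (e_1^+)_{in}=\eps\sgn(w_i)\,\zeta_n .
\end{equation}
Here $\zeta_n$ is the projection of $(z_2^+-f)_n/r$ onto $[-1,1]$ if $r>0$, and $\zeta_n=\sgn((z_2^+-f)_n)$ if $r=0$. When $R$ is a sum over samples, \eqref{eq:joint} consists of scalar convex problems.

\section{Convergence Analysis}\label{sec:convergence}
This section states the results. Definitions and proofs are in the appendix. Throughout we use Assumption \ref{ass:basic} and the following assumption from \cite{mdlam}.
\begin{assumption}\label{ass:coercive}
The objective $F$ is coercive on the feasible set.
\end{assumption}
It holds whenever every $\Omega_l$ is coercive. Indeed, a bound on $F$ then bounds the weights and the penalties, and hence $z_1,a_1,z_2,\dots$ in turn. In particular, it is automatic in the shallow case.

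\subsection{Convergence Properties}
Write $F^k=F(x^k)$ and $D_k=F^k-F^{k+1}$. Let $\Delta_k^2$ be the sum of $\|U^+-U\|^2+\|U^+-\overline U\|^2$ over the accepted updates \eqref{eq:W}--\eqref{eq:zL} of iteration $k$, with $\overline U=U$ for the $z$-blocks. The update \eqref{eq:joint} is not included in this sum.

\begin{lemma}[Objective Decrease]\label{lem:decrease}
For every $k$, $D_k\ge\frac\rho4\Delta_k^2$. All iterates and intermediate points lie in the compact feasible sublevel set $\{F\le F^0\}$. Moreover, $F^k$ decreases to a limit $F^*$, and $\Delta_k\to0$.
\end{lemma}

The next lemma concerns one hidden unit in the shallow case. Let $\xi=(v,z)$ consist of its rows of $W_1$ and $z_1$. Define
\[
J(\xi)=\frac\lambda2\|v\|^2+\frac\rho2\|z-vX\|^2,\qquad K=\frac1\rho+\frac{\|X\|^2}\lambda,\qquad \chi=\max\Bigl(1,\frac{2\sqrt{KF^0}}\eps\Bigr).
\]
The Hessian $A$ of $J$ is positive definite. For $\eta=(\eta_\xi,\eta_u)$ with $\eta_u\in\R$, put $\|\eta\|_*^2=\langle\eta_\xi,A^{-1}\eta_\xi\rangle+\eta_u^2/\lambda$.

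\begin{lemma}[Curvature from the Tolerance]\label{lem:curvature}
Let $\eps>0$, $g\in\R^N$ and $\beta\ge\eps\|g\|$. Set
\[
q(\xi,u)=J(\xi)+\frac\lambda2u^2-u\langle g,z\rangle-\beta u .
\]
Suppose that $0\le\hat u\le\sqrt{2F^0/\lambda}$ and that $\eta=\nabla q(\hat\xi,\hat u)$ satisfies $\|\eta\|_*^2\le\eps^2/(12K)$. Then $q$ has a unique minimizer $(\xi^\circ,u^\circ)$, with $u^\circ\ge\beta/\lambda$, and
\begin{align}
q(\hat\xi,\hat u)-\min q&\le3\chi\|\eta\|_*^2,\label{eq:qpl}\\
q(\xi,u)-\min q&\ge\frac1{6\chi}\Bigl(J(\xi-\xi^\circ)+\frac\lambda2(u-u^\circ)^2\Bigr)\quad\text{for all }(\xi,u).\label{eq:qgrowth}
\end{align}
\end{lemma}
In general $q$ is indefinite. The lemma says that one approximately stationary point with $u\ge0$ forces it to be strongly convex. The term $-\beta u$ responsible for this comes from the slack.

For deep networks we use the following structure.
\begin{assumption}\label{ass:structure}
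Each $\Omega_l$ is piecewise linear-quadratic. The loss is piecewise linear-quadratic, logistic, or softmax cross-entropy. In addition, one of the following holds:
\begin{itemize}
\item[(i)] every $h_l$ is piecewise affine with finitely many pieces;
\item[(ii)] every $h_l$ is real analytic and not affine, with $h_l'>0$, and every $\Omega_l$ is strongly convex.
\end{itemize}
\end{assumption}
Case (i) includes ReLU and leaky ReLU with $\ell_1$ or squared $\ell_2$ regularization. Case (ii) includes tanh and sigmoid with weight decay. In case (i), \emph{almost every offset} means $b_1=0$, all $b'_l=0$, and Lebesgue almost every $(b_2,\dots,b_L)$. In case (ii) it means almost every choice of all $b_l$ and $b_l'$.

Under Assumption \ref{ass:structure}, the feasible set splits into finitely many cells on which $F$ is analytic. Let $\res(x)$ be the norm of the gradient of $F$ along the cell containing $x$ (Definition \ref{def:cells}).

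\begin{lemma}[Residual Bound]\label{lem:residual}
Suppose that Assumption \ref{ass:structure} holds and that \eqref{eq:zL} is used. Then there is $C$ such that $\res(x^{k+1})\le C\Delta_k$ for all $k$.
\end{lemma}

\begin{lemma}[Error Bound at Any Depth]\label{lem:generic}
Let Assumption \ref{ass:structure} hold, and fix $X$, $y$, $\rho>0$ and $\eps\ge0$. For almost every offset and every feasible $x^*$, there is $C$ such that
\begin{equation}\label{eq:eb}
|F(x)-F(x^*)|\le C\res(x)^2\quad\text{for all feasible $x$ near }x^*.
\end{equation}
\end{lemma}
Every Fr\'echet subgradient of the constrained objective at $x$ has norm at least $\res(x)$. Thus \eqref{eq:eb} gives the KL exponent $1/2$.

\subsection{Convergence of the sDLAM Algorithm}
The first theorem gives stationarity in all variables jointly.
\begin{theorem}[Convergence to Stationary Points]\label{thm:stationary}
For every $\rho>0$, $\eps\ge0$ and feasible $x^0$, every limit point of Algorithm \ref{alg} is a stationary point of Problem \ref{prob:relaxed}.
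\end{theorem}

In the shallow case, put $\bar\eps=\min(\eps,1)$ and
\[
\Lambda=2+\rho+\frac1\rho+\lambda+\frac1\lambda+\frac1{1-\kappa}+\|X\|+F^0+\eps\sqrt{n_1N}.
\]
Let $\cO_k$ be the set of feasible points satisfying
\begin{equation}\label{eq:region}
\begin{aligned}
\sgn(w_i^k)\,w_i&\ge0&&\text{for all }i,\\
\sgn\bigl((z_1^{k+1})_{in}\bigr)\,(z_1)_{in}&\ge0&&\text{whenever }\sgn(w_i^k)\,(p_2^k)_n>0.
\end{aligned}
\end{equation}
This region contains all feasible points with the current output signs and activation pattern. Let $F_k^*$ be the minimum of $F$ over $\cO_k$.

\begin{theorem}[Unconditional Linear Convergence]\label{thm:shallow}
There is an absolute constant $c$ with the following property. Consider the shallow case with any width, data, nonnegative convex loss, $\rho>0$, $\eps>0$ and feasible initial point.
\begin{itemize}
\item[(a)] For every $k\ge0$, $F_k^*\le F^k$ and
\[
F^{k+1}-F_k^*\le\bigl(1-\bar\eps^{\,2}\Lambda^{-c}\bigr)(F^k-F_k^*).
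\]
\item[(b)] There is $k_1$ such that, for all $k\ge k_1$, $F_k^*=F^*$ and
\[
F^{k+1}-F^*\le\bigl(1-\bar\eps\,\Lambda^{-c}\bigr)(F^k-F^*).
\]
The weights $\bW^k$ converge R-linearly to a limit $\bW^*$.
\item[(c)] Every limit point $x^*$ is a local minimizer. For all feasible $x$ near $x^*$,
\[
F(x)\ge F^*+\bar\eps\,\Lambda^{-c}\|\bW-\bW^*\|^2 .
\]
\end{itemize}
\end{theorem}
The loss and the labels enter these factors only through $F^0$. The hinge and absolute losses are covered, although they are neither smooth nor strongly convex. Theorem \ref{thm:shallow} does not bound $k_1$. For the cross-entropy loss, the next theorem bounds the number of iterations directly.

\begin{theorem}[Iteration Complexity]\label{thm:complexity}
In the setting of Theorem \ref{thm:shallow}, let $R(z;y)=\sum_n\log(1+\exp(-y_nz_n))$ with $y_n=\pm1$. Let $B$ bound the absolute values of the entries of all $z_2^k$. For every $\delta\in(0,1/2)$, all but at most
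\[
\bigl(\Lambda\exp(B)/\bar\eps\bigr)^{c}\,\log(1/\delta)
\]
of the iterates $\bW^k$ are within distance $\delta$ of the weights of a local minimizer. Here $c$ is an absolute constant.
\end{theorem}

The last theorem applies to every architecture.
\begin{theorem}[Linear Convergence at Any Depth]\label{thm:deep}
Let Assumption \ref{ass:structure} hold. Fix any depth, widths, data, $\rho>0$ and $\eps\ge0$. For almost every offset and every feasible $x^0$, the sequence $x^k$ converges R-linearly to a stationary point. Moreover, there are $k_1$ and $C_1<1$ such that
\[
F^{k+1}-F^*\le C_1(F^k-F^*)\qquad(k\ge k_1).
\]
\end{theorem}
It suffices to draw the offsets once, from any distribution with a density on an arbitrarily small ball. In case (i) with $L=2$, only $b_2$ is present. If the loss is a function of $z_2-y$, the substitution $z_2\mapsto z_2-b_2$ moves $b_2$ into the labels. The theorem then applies to the problem of \cite{mdlam} itself, for every input matrix, any number of outputs and almost every label matrix.

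\subsection{Discussion}\label{sec:discussion}
We compare these results with the two closest guarantees.

\noindent\textbf{1. sDLAM versus mDLAM.} The updates \eqref{eq:W}, \eqref{eq:e} and \eqref{eq:zL} are those of \cite{mdlam}, with explicit step parameters. The changes are \eqref{eq:test}, \eqref{eq:z} and \eqref{eq:joint}.

The two hypotheses that we remove are restrictive. Use the variables $(\bW,\mathbf z,\mathbf a)$ of \cite{mdlam}. If $L\ge3$, the objective is unchanged by $(a_1,z_2)\mapsto(a_1+U,z_2+W_2U)$. If $L=2$ and $n_1>n_2$, it is unchanged when a vector in the kernel of $W_2$ is added to a column of $a_1$. In both cases it is strongly convex on no open set.

Next, suppose that a stationary point has no active constraint. Then $p_l=0$ and $s_l=0$ for $l<L$. With weight decay, $\lambda\|W_l\|^2=\langle W_l^Tp_l,a_{l-1}\rangle=0$ for every $l$. A nonzero network therefore requires active constraints, which our theorems allow.

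\noindent\textbf{2. sDLAM versus KL-based rates.} The passage from a KL exponent to a rate is standard \cite{abs,xbx}, and we use it in Theorem \ref{thm:deep}. The new part there is the proof that the exponent is $1/2$. Theorem \ref{thm:shallow} uses no KL hypothesis or analyticity, and it bounds the contraction factor and identifies the limit as a local minimizer.

\section{Examples}\label{sec:examples}
We report no numerical experiments. Two exact constructions test the scope of the results. The first shows that mDLAM has to be modified.

\begin{proposition}\label{prop:stall}
For every $\eps>0$ there is an instance of the shallow case on which mDLAM has a continuum of nonstationary fixed points.
\end{proposition}

The second shows that the uniform contraction in Theorem \ref{thm:shallow}(a) needs a positive tolerance, a single output and a single hidden layer. It also shows that Lemma \ref{lem:generic} cannot hold for every offset.

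\begin{proposition}\label{prop:sharp}
Consider ReLU networks with weight decay and zero offsets, in any of these settings:
\begin{itemize}
\item[(a)] $\eps=0$, $L=2$ and $n_2=1$;
\item[(b)] any $\eps>0$, $L=2$ and $n_2=2$;
\item[(c)] any $\eps>0$, $L=3$ and all widths equal to one.
\end{itemize}
There is an instance with a stationary point $x^*$ and feasible points $x(t)\to x^*$, as $t\downarrow0$, such that $F(x(t))>F(x^*)$ and
\[
\res(x(t))^2=o\bigl(F(x(t))-F(x^*)\bigr).
\]
The first iteration of Algorithm \ref{alg} from $x(t)$ removes only a fraction $o(1)$ of this gap.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
Alternating minimization in slack variables converges linearly without strong convexity and without enlarging the tolerance. With one hidden ReLU layer, one output and weight decay, this holds on every instance with $\eps>0$, with a polynomial bound on the rate and a local minimizer as the limit. At any depth it holds for almost every offset. We leave open whether the offsets in the hidden layers can be replaced by generic data.

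\appendix
\section*{Appendix}
\section{Definitions}
\begin{definition}[Stationary Point]
A feasible point $x^*$ is stationary if $F(x)\ge F(x^*)-o(\|x-x^*\|)$ as feasible $x$ tends to $x^*$.
\end{definition}
This is Fr\'echet stationarity for the constrained problem. The change of variables between $\mathbf e$ and $\mathbf a$ is bi-Lipschitz, so the notion is the same in the variables of \cite{mdlam}.

\begin{definition}[R-linear Convergence]
A sequence $U^k$ converges R-linearly to $U^*$ if $\|U^k-U^*\|\le Cr^k$ for some $C$ and some $r<1$.
\end{definition}

\begin{definition}[Piecewise Linear-Quadratic Function]
A function is piecewise linear-quadratic if its domain is a finite union of closed polyhedra, on each of which it is a polynomial of degree at most two.
\end{definition}

\begin{definition}[Cells and Residual]\label{def:cells}
Under Assumption \ref{ass:structure}, take all hyperplanes that define the pieces of $R$ and $\Omega_l$, that put an entry of $z_l$ at a kink of $h_l$, or that put an entry of $e_l$ at $\pm\eps$. A cell is a relatively open face of this arrangement that lies in the feasible set. On a cell $\mathcal C$, the formula for $F$ defines a function $F_{\mathcal C}$ on the affine hull of $\mathcal C$, analytic jointly in $x$ and the offsets. For $x\in\mathcal C$ we set $\res(x)=\|\nabla F_{\mathcal C}(x)\|$, with the gradient taken in the affine hull.
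\end{definition}
Each hyperplane involves one block, so each cell is a product over the blocks. By continuity, $F=F_{\mathcal C}$ on the closure of $\mathcal C$.

\section{Preliminary Results}
\begin{lemma}\label{lem:scalar}
Let $h(t)=\max(t,\kappa t)$ with $0\le\kappa<1$, let $M>0$, and let $t$ minimize $\frac M2(t-m)^2-s\,h(t)$.
\begin{itemize}
\item[(a)] If $s>0$, then $|t|\ge(1-\kappa)s/(2M)$. If also $m+s/M>(1-\kappa)s/(2M)$, then $t=m+s/M$.
\item[(b)] There is $d\in[\kappa,1]$ with $h(t)=dt$ and $M(t-m)=sd$. If $s=t=0$, one may take $d=1$.
\end{itemize}
\end{lemma}
\begin{proof}
For $s>0$ the function is the minimum of the two quadratics $\frac M2(t-m)^2-sdt$ with $d\in\{\kappa,1\}$. Their minimizers are $m+sd/M$, and their minima are $-sdm-s^2d^2/(2M)$. Hence $d=1$ is optimal exactly when $m\ge-(1+\kappa)s/(2M)$, and $d=\kappa$ exactly when the reverse inequality holds. This proves (a), and (b) for $s>0$. For $s\le0$ the problem is convex, and (b) is its optimality condition.
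\end{proof}

\begin{lemma}\label{lem:dual}
In the shallow case, let $x$ be produced by \eqref{eq:joint}. Let $p$ be its value of $p_2$, put $\beta=\eps\|p\|_1$, and define
\[
\ell(\xi,w)=J(\xi)+\frac\lambda2w^2-w\langle p,h(z)\rangle-\beta|w|.
\]
Then $\langle p,(e_1)_i\rangle=\sgn(w_i)\beta$ for each row $(e_1)_i$. Moreover, every feasible $x'$ satisfies
\begin{equation}\label{eq:dual}
F(x')-F(x)\ge\sum_{i=1}^{n_1}\bigl(\ell(\xi_i',w_i')-\ell(\xi_i,w_i)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
We have $p=\rho(z_2-f-r\zeta)$, which is the gradient of the second term in \eqref{eq:joint}. Thus $-p\in\partial R(z_2;y)$. Also $\zeta_n=\sgn(p_n)$ whenever $p_n\ne0$, which gives the first claim.

The convex function $(z,o)\mapsto R(z;y)+\frac\rho2\|z-o\|^2$ has the subgradient $(0,-p)$ at $(z_2,W_2a_1)$. Its change from $x$ to $x'$ is therefore at least $-\langle p,W_2'a_1'-W_2a_1\rangle$. For every feasible $x'$,
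\[
\langle p,W_2'a_1'\rangle\le\sum_i\bigl(w_i'\langle p,h(z_i')\rangle+\beta|w_i'|\bigr),
\]
with equality at $x'=x$. Here $z_i'$ is the $z$-part of $\xi_i'$. The remaining terms of $F$ are $\sum_i(J(\xi_i)+\frac\lambda2w_i^2)$, and \eqref{eq:dual} follows.
\end{proof}

\begin{lemma}\label{lem:quadratic}
Let $U^*$ be a critical point of $Q$. The bound $|Q(U)-Q(U^*)|\le C\|\nabla Q(U)\|^2$ holds near $U^*$ in each of the following cases: $Q$ is a polynomial of degree at most two; $Q$ is $C^2$ with nonsingular Hessian at $U^*$; $Q$ is a logistic or softmax cross-entropy loss plus a linear function.
\end{lemma}
\begin{proof}
In the first case the difference equals $\frac12\langle\nabla Q,H^\dagger\nabla Q\rangle$, where $H^\dagger$ is the pseudoinverse of the Hessian. The second case follows from Taylor's theorem and includes the logistic loss. For softmax, $Q$ has constant slope along the all-ones direction of each column, and this slope is zero because $U^*$ is critical. On the orthogonal complement of these directions the Hessian is positive definite.
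\end{proof}

The last preliminary result uses globally subanalytic sets and maps, which we call \emph{definable}. We need the following published facts. See \cite{vdm} for the first two and \cite{pawlucki} for the third.
\begin{itemize}
\item[(F1)] Restrictions of analytic functions to compact balls are definable. Sets described by first-order formulas in definable data are definable. A definable set of positive measure has nonempty interior.
\item[(F2)] A definable family of nonempty sets has a definable selection. A definable map on an open set is analytic on a dense open subset.
\item[(F3)] (Puiseux expansion with parameters.) Let $x(t,b)$ be bounded and definable on $(0,1)\times U$, with $U$ nonempty and open. There are an integer $j\ge1$, a number $t_0>0$ and an open ball $U'\subset U$ such that $x(t^j,b)$, for $0<t<t_0$, extends analytically to $(-t_0,t_0)\times U'$.
\end{itemize}

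\begin{lemma}\label{lem:bertini}
Let $G(x,b)$ be real analytic on a product of Euclidean spaces. For almost every $b$ and every critical point $x^*$ of $G(\cdot,b)$, there is $C$ such that
\[
\|\nabla_bG(x,b)-\nabla_bG(x^*,b)\|\le C\|\nabla_xG(x,b)\|\quad\text{for all $x$ near }x^*.
\]
\end{lemma}
\begin{proof}
The argument follows the idea of \cite{teissier}. By taking a countable union, it suffices to consider $b$ and $x^*$ in fixed balls. The conclusion fails at $(x^*,b)$ exactly when, for every $t\in(0,1)$, there is $x$ with
\begin{equation}\label{eq:bad}
\|x-x^*\|<t,\qquad t\,\|\nabla_bG(x,b)-\nabla_bG(x^*,b)\|>\|\nabla_xG(x,b)\|.
\end{equation}
By (F1), the set of $b$ with such a critical point is definable. Suppose that it has positive measure, and hence contains an open ball. By (F2), choose $x^*(b)$ and then $x(t,b)$ definably, satisfying \eqref{eq:bad}. After replacing $t$ by a power of $t$, which preserves \eqref{eq:bad}, (F3) makes $x(t,b)$ analytic on $(-t_0,t_0)\times U'$. We have $x(0,b)=x^*(b)$.

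Put $\gamma(t,b)=G(x(t,b),b)$ and $\eta(t,b)=\nabla_xG(x(t,b),b)$. The chain rule gives
\begin{equation}\label{eq:chain}
\partial_t\gamma=\langle\eta,\partial_tx\rangle,\qquad (\nabla_bG)(x(t,b),b)=\nabla_b\gamma-(\partial_bx)^T\eta .
\end{equation}
If $\eta\equiv0$, then $\gamma$ does not depend on $t$. The left side of the second inequality in \eqref{eq:bad} is then zero, which is impossible.

Otherwise write $\eta=t^\nu\eta_0$, where $\nu\ge1$, $\eta_0$ is analytic and $\eta_0(0,\cdot)\not\equiv0$. By \eqref{eq:chain}, the analytic function $\gamma(t,b)-\gamma(0,b)$ is divisible by $t^{\nu+1}$. So is its gradient in $b$. The second identity in \eqref{eq:chain} now gives
\[
\nabla_bG(x(t,b),b)-\nabla_bG(x^*(b),b)=O(t^\nu).
\]
At a point $b$ with $\eta_0(0,b)\ne0$, this contradicts \eqref{eq:bad} as $t\downarrow0$.
\end{proof}

\section{Main Proofs}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:dec}}\ignorespaces]
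\makeatletter\def\@currentlabel{\ref{lem:decrease}}\makeatother\label{lem:dec}
The penalty has curvature at most $\theta_l-\rho$ in $W_l$ and at most $\tau_l-\rho$ in $a_l$. Without extrapolation, compare the minimizer in \eqref{eq:W}, \eqref{eq:z} or \eqref{eq:e} with the old value. This gives a decrease of at least $\frac\rho2\|U^+-U\|^2$. For \eqref{eq:z} we use $\|h_l(z^+)-h_l(z)\|\le\|z^+-z\|$. The same decrease holds for \eqref{eq:zL} by strong convexity.

Thus \eqref{eq:test} holds for all accepted updates \eqref{eq:W}--\eqref{eq:zL}. The update \eqref{eq:joint} is an exact minimization and does not increase $F$. Summing gives $D_k\ge\frac\rho4\Delta_k^2$. The other claims follow from $F\ge0$ and Assumption \ref{ass:coercive}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:curvature}}]
Let $\xi_g=A^{-1}(0,g)$. Solving $\nabla J(\xi_g)=(0,g)$ gives $\xi_g=(gX^T/\lambda,\ g/\rho+gX^TX/\lambda)$. Therefore
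\[
\mu:=2J(\xi_g)=\frac{\|g\|^2}\rho+\frac{\|gX^T\|^2}\lambda\le K\|g\|^2 .
\]
With $\alpha=\lambda-\mu$, completing the square gives
\begin{equation}\label{eq:square}
q(\xi,u)=J(\xi-u\xi_g)+\frac\alpha2u^2-\beta u .
\end{equation}
Differentiating, we obtain $\eta_\xi=A(\hat\xi-\hat u\xi_g)$ and
\[
\gamma:=\alpha\hat u-\beta=\eta_u+\langle\xi_g,\eta_\xi\rangle .
\]
By the Cauchy--Schwarz inequality, $\gamma^2\le(\lambda+\mu)\|\eta\|_*^2$.

We claim that $\alpha\ge\lambda/(2\chi)$. This is clear if $\mu\le\lambda/2$. If $\mu>\lambda/2$, then
\[
\gamma^2\le3\mu\cdot\frac{\eps^2}{12K}\le\frac{\eps^2\|g\|^2}4\le\frac{\beta^2}4 .
\]
Hence
\[
\alpha\hat u\ge\frac\beta2\ge\frac\eps2\sqrt{\frac\mu K}\ge\frac\eps2\sqrt{\frac\lambda{2K}}>0 .
\]
Since $0\le\hat u\le\sqrt{2F^0/\lambda}$, it follows that $\alpha\ge\eps\lambda/(4\sqrt{KF^0})$. This proves the claim, and in particular $\mu<\lambda$.

By \eqref{eq:square}, the unique minimizer is $u^\circ=\beta/\alpha\ge\beta/\lambda$, $\xi^\circ=u^\circ\xi_g$. Moreover,
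\[
q(\hat\xi,\hat u)-\min q=\frac12\langle\eta_\xi,A^{-1}\eta_\xi\rangle+\frac{\gamma^2}{2\alpha}\le\Bigl(\frac12+2\chi\Bigr)\|\eta\|_*^2,
\]
which gives \eqref{eq:qpl}. Finally, $J(\xi-\xi^\circ)\le2J(\xi-u\xi_g)+\lambda(u-u^\circ)^2$, while
\[
q(\xi,u)-\min q\ge J(\xi-u\xi_g)+\frac\lambda{4\chi}(u-u^\circ)^2 .
\]
Together these give \eqref{eq:qgrowth}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:residual}}]
All intermediate and accepted extrapolated points of iteration $k$ are bounded and within $O(\Delta_k)$ of $x^{k+1}$. The parameters $\theta_l,\tau_l$ are bounded as well. Let $\mathcal C$ be the cell of $x^{k+1}$. Each block of $x^{k+1}$ minimizes its subproblem, so the gradient of that subproblem along the corresponding factor of $\mathcal C$ vanishes.

Compare this gradient with the same block of $\nabla F_{\mathcal C}(x^{k+1})$. The derivatives of $\Omega_l$, $R$ and $h_l$ are evaluated at the same arguments in both. The only differences are the proximal term and the points at which $p_l$ or $s_l$ is evaluated. Both differences are $O(\Delta_k)$, because $p_l$ and $s_l$ are Lipschitz on bounded sets.
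\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:generic}}]
There are finitely many cells. It suffices to fix a cell $\mathcal C$ and prove \eqref{eq:eb} for $x\in\mathcal C$ and $x^*$ in its closure. If $\nabla F_{\mathcal C}(x^*)\ne0$, then $\res$ is bounded below near $x^*$ and the claim is immediate. We may therefore assume that $x^*$ is critical for $F_{\mathcal C}$.

Below, stars denote values at $x^*$, and $r=\res(x)$. We use $\nabla_{b_l}F_{\mathcal C}=-p_l$, $\nabla_{b'_l}F_{\mathcal C}=-s_l$, and the identity
\begin{equation}\label{eq:linearize}
\frac\rho2\|z_l-W_la_{l-1}-b_l\|^2=\langle p_l^*,z_l-W_la_{l-1}\rangle+\frac{\|p_l-p_l^*\|^2}{2\rho}+\text{const}.
\end{equation}

\emph{Case (i).} By Lemma \ref{lem:bertini}, for almost every offset we have $\|p_l-p_l^*\|=O(r)$ for $l\ge2$. Apply \eqref{eq:linearize} for these $l$ to write
\[
F_{\mathcal C}=Q+\sum_{l=2}^L\frac{\|p_l-p_l^*\|^2}{2\rho}.
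\]
The sum is $O(r^2)$ and its gradient is $O(r)$. Hence $\nabla Q(x)=O(r)$ and $\nabla Q(x^*)=0$.

On $\mathcal C$, each $a_l$ is affine in $x$, and the first penalty is quadratic because $a_0$ is fixed. Thus $Q$ is the sum of $R(z_L;y)+\langle p_L^*,z_L\rangle$ and a polynomial of degree at most two in the other variables. Lemma \ref{lem:quadratic}, applied to both parts, gives $|Q(x)-Q(x^*)|=O(r^2)$. This proves \eqref{eq:eb}.

\emph{Case (ii), Step 1.} Criticality in the hidden variables says that
\begin{equation}\label{eq:critical}
p_l=h_l'(z_l)\circ s_l,\qquad s_l=0\text{ on the entries where $e_l$ is not fixed by }\mathcal C.
\end{equation}
We show that, for almost every offset, no critical point has a hidden entry with $s\ne0$ and $h_l''(z)=0$.

Suppose otherwise, and restrict to bounded sets as before. By (F1) and (F2), there is an open ball of offsets carrying an analytic family of critical points with this property at a fixed entry $j$ of a fixed layer $l$. The zeros of $h_l''$ are isolated, so $(z_l)_j$ equals a constant $z^\circ$.

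Let $V$ be the value of $F_{\mathcal C}$ along this family. Its partial gradients in the offsets are $-p_m$ and $-s_m$. Use a dot for the constant-coefficient derivative
\[
\frac\partial{\partial(b_l)_j}-h_l'(z^\circ)\frac\partial{\partial(b'_l)_j}.
\]
By \eqref{eq:critical}, $\dot V\equiv0$. Derivatives commute, so all $\dot p_m$ and $\dot s_m$ vanish.

At any hidden entry with $s\ne0$, the number $h_m'(z)=p/s$ is then constant along this direction. The level sets of $h_m'$ are discrete, so $\dot z=0$ at that entry. Also $\dot e=0$ there, by \eqref{eq:critical}. Consequently
\[
\langle p_l,\dot z_l\rangle=0,\qquad \langle W_l^Tp_l,\dot a_{l-1}\rangle=0.
\]
For $l=1$, the second identity holds because $\dot a_0=0$.

Let $H$ be the Hessian of $\Omega_l$ along the cell, which is positive definite. Differentiate the criticality condition for $W_l$ and pair it with $\dot W_l$:
\[
\langle\dot W_l,H\dot W_l\rangle=\langle\dot W_l^Tp_l,\dot a_{l-1}\rangle=0 .
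\]
The last equality uses $\dot W_l^Tp_l=\dot s_{l-1}=0$ if $l\ge2$, and $\dot a_0=0$ if $l=1$. Hence $\dot W_l=0$. Now differentiate $p_l/\rho=z_l-W_la_{l-1}-b_l$ and pair it with $p_l$. The preceding identities leave $0=-(p_l)_j$. This contradicts $(p_l)_j=h_l'(z^\circ)(s_l)_j\ne0$.

\emph{Case (ii), Step 2.} For almost every offset, Lemma \ref{lem:bertini} gives $p_l-p_l^*=O(r)$ and $s_l-s_l^*=O(r)$ for all layers. By \eqref{eq:critical}, $\langle s_l^*,e_l\rangle$ is constant on $\mathcal C$. Using \eqref{eq:linearize}, we find that up to a constant and a term $O(r^2)$, $F_{\mathcal C}$ is the sum of
\begin{align*}
Q_1(z_L)&=R(z_L;y)+\langle p_L^*,z_L\rangle,\\
Q_2(z_1,\dots,z_{L-1})&=\sum_{l<L}\bigl(\langle p_l^*,z_l\rangle-\langle s_l^*,h_l(z_l)\rangle\bigr),\\
Q_3(\bW,\mathbf a)&=\sum_{l\le L}\bigl(\Omega_l(W_l)-\langle p_l^*,W_la_{l-1}\rangle\bigr)+\sum_{l<L}\langle s_l^*,a_l\rangle .
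\end{align*}
In $Q_3$, regard the $a_l$ as free variables, so that $Q_3$ has degree at most two. Its gradient in $a_l$ is
\[
s_l^*-W_{l+1}^Tp_{l+1}^*=s_l^*-s_l+W_{l+1}^T(p_{l+1}-p_{l+1}^*)=O(r).
\]
Every other partial gradient of the three functions differs by $O(r)$ from the corresponding one of $F_{\mathcal C}$. All these gradients are therefore $O(r)$, and they vanish at $x^*$.

The function $Q_2$ is a sum of functions of single entries. By Step 1 and \eqref{eq:critical}, each of them is either zero or has nonzero second derivative at $x^*$. Lemma \ref{lem:quadratic} now applies to every term and proves \eqref{eq:eb}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stationary}}]
Let a subsequence of $x^k$ converge to $x^*$. Since $\Delta_k\to0$, so do the intermediate and accepted extrapolated points of those iterations, up to the last block update. Pass to the limit in the minimizing properties of \eqref{eq:W}, \eqref{eq:z} and \eqref{eq:e}. For some $C$ and all feasible $x$, this gives
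\begin{align*}
\Omega_l(W_l)-\Omega_l(W_l^*)-\langle p_l^*a_{l-1}^{*T},W_l-W_l^*\rangle&\ge-C\|W_l-W_l^*\|^2,\\
\langle p_l^*,z_l-z_l^*\rangle-\langle s_l^*,h_l(z_l)-h_l(z_l^*)\rangle&\ge-C\|z_l-z_l^*\|^2,\\
-\langle s_l^*,e_l-e_l^*\rangle&\ge-C\|e_l-e_l^*\|^2 .
\end{align*}
Every iterate with $k\ge1$ satisfies $-p_L\in\partial R(z_L;y)$. Hence
\[
R(z_L;y)-R(z_L^*;y)+\langle p_L^*,z_L-z_L^*\rangle\ge0.
\]
Add these inequalities, and expand the penalty to first order in $(\bW,\mathbf z,\mathbf a)$. Since the activations are Lipschitz, we obtain $F(x)\ge F(x^*)-O(\|x-x^*\|^2)$ near $x^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:shallow}}]
Write $P\lesssim P'$ if $P\le\Lambda^{c}P'$ for an absolute constant $c$. On $\{F\le F^0\}$,
\[
\|W_l\|^2\le2F^0/\lambda,\qquad\|p_l\|^2\le2\rho F^0,\qquad\|e_1\|\le\eps\sqrt{n_1N}.
\]
Hence all variables and all $\theta_l,\tau_l$ are $\lesssim1$. Also $K\lesssim1$, $\|\xi\|^2\lesssim J(\xi)$, and $\chi\lesssim1/\bar\eps$. By Lemma \ref{lem:decrease}, $\Delta_k^2\lesssim D_k$.

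\emph{Step 1: a lower model on $\cO_k$.} Fix $k$. Put $p=p_2^k$, $\beta=\eps\|p\|_1$, $\sigma_i=\sgn(w_i^k)$ and $u_i=|w_i^k|$. Let $\tilde x$ be the point reached after updating $W_1$ and $z_1$. It lies in $\cO_k$, so
\[
F_k^*\le F(\tilde x),\qquad F^{k+1}\le F(\tilde x)\le F^k.
\]
The update of $z_1$ uses $(s_1)_{in}=w_i^kp_n$. Write $\xi_i=(v_i,z_i)$; in this proof, subscripts $i$ denote rows of the hidden layer. Lemma \ref{lem:scalar} gives $d_i\in[\kappa,1]^N$ such that, with $g_i=\sigma_i\,p\circ d_i$,
\begin{equation}\label{eq:zopt}
h(z_i^{k+1})=d_i\circ z_i^{k+1},\qquad \rho(z_i^{k+1}-v_i^{k+1}X)+\tau_1(z_i^{k+1}-z_i^k)=u_ig_i .
\end{equation}
Let $q_i$ be the quadratic of Lemma \ref{lem:curvature} with data $g_i$ and $\beta$. Note that $\beta\ge\eps\|g_i\|$.

For $x\in\cO_k$ we claim that
\begin{equation}\label{eq:minorant}
\ell(\xi_i,w_i)\ge q_i(\xi_i,|w_i|),
\end{equation}
with equality at $\tilde x$. Since $w_i=\sigma_i|w_i|$, it suffices to check $\sigma_ip_nh(z_{in})\le\sigma_ip_nd_{in}z_{in}$. If $\sigma_ip_n\le0$, this follows from $h(t)\ge d_{in}t$. If $\sigma_ip_n>0$, Lemma \ref{lem:scalar} shows that either $z_{in}^{k+1}\ne0$, or $w_i^k=z_{in}^{k+1}=0$ and $d_{in}=1$. In both cases \eqref{eq:region} gives $h(z_{in})=d_{in}z_{in}$. The equality at $\tilde x$ follows from \eqref{eq:zopt}.

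Expanding the second penalty gives
\[
F(\tilde x)-F^k=\sum_i\bigl(\ell(\xi_i^{k+1},w_i^k)-\ell(\xi_i^k,w_i^k)\bigr)+E_k,
\]
where $E_k=\frac\rho2\|W_2^k(h(z_1^{k+1})-h(z_1^k))\|^2\lesssim D_k$. Combine this with \eqref{eq:dual} at $x^k$ and with \eqref{eq:minorant}. For all $x\in\cO_k$,
\begin{equation}\label{eq:model}
F(x)\ge F(\tilde x)-E_k+\sum_i\bigl(q_i(\xi_i,|w_i|)-q_i(\xi_i^{k+1},u_i)\bigr).
\end{equation}

\emph{Step 2: the gradient of the model.} Let $\eta_i=\nabla q_i(\xi_i^{k+1},u_i)$. We bound its three parts.

By \eqref{eq:zopt}, the $z$-parts form the matrix $-\tau_1(z_1^{k+1}-z_1^k)$. By the optimality condition of \eqref{eq:W}, the $v$-parts form
\[
\lambda W_1^{k+1}-p_1(\tilde x)X^T=(\overline p_1-p_1(\tilde x))X^T-\theta_1(W_1^{k+1}-\overline W_1).
\]
Both matrices have norm $\lesssim\Delta_k$.

By Lemma \ref{lem:dual}, the $u$-parts are, up to signs, the entries of $\lambda W_2^k-p\,a_1(\tilde x)^T$. Let $a'$ be the value of $a_1$ when $W_2$ is updated. That update satisfies
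\[
\lambda W_2^{k+1}-\overline p_2a'^T=-\theta_2(W_2^{k+1}-\overline W_2),\qquad \overline p_2-p=\rho(W_2^ka_1^k-\overline W_2a').
\]
Each of $W_2^{k+1}-W_2^k$, $\overline W_2-W_2^k$, $a'-a_1^k$ and $a'-a_1(\tilde x)$ has norm $\lesssim\Delta_k$. Hence so does the vector of $u$-parts. We conclude that
\begin{equation}\label{eq:eta}
\sum_i\|\eta_i\|_*^2\lesssim D_k .
\end{equation}

\emph{Step 3: parts (a) and (b).} By \eqref{eq:eta}, there is an absolute $c_0$ such that Lemma \ref{lem:curvature} applies to every $q_i$ whenever $D_k\le\bar\eps^{\,2}\Lambda^{-c_0}$. For such $k$, \eqref{eq:qpl}, \eqref{eq:model} and \eqref{eq:eta} give
\begin{equation}\label{eq:gap}
F^{k+1}-F_k^*\le E_k+3\chi\sum_i\|\eta_i\|_*^2\lesssim D_k/\bar\eps .
\end{equation}
For every other $k$, $F^{k+1}-F_k^*\le F^0\lesssim D_k/\bar\eps^{\,2}$. An inequality $F^{k+1}-F_k^*\le PD_k$ rearranges to
\[
F^{k+1}-F_k^*\le\frac P{1+P}(F^k-F_k^*).
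\]
This proves (a).

Since $D_k\to0$, \eqref{eq:gap} holds for all large $k$. Together with $F_k^*\le F^k$, it shows that $F_k^*\to F^*$. There are finitely many possible regions $\cO_k$, so $F_k^*=F^*$ for all large $k$. The inequality in (b) now follows from \eqref{eq:gap}. Finally,
\[
\|\bW^{k+1}-\bW^k\|^2\lesssim D_k\le F^k-F^*,
\]
which gives R-linear convergence of the weights.

\emph{Step 4: part (c).} Take a subsequence with $x^k\to x^*$, along which the $\sigma_i$ are constant and the $d_i$ converge. From now on $p,\beta,d_i,\ell,q_i$ denote the limits. Inequality \eqref{eq:dual} holds at $x^*$ by continuity. By \eqref{eq:eta}, $\nabla q_i(\xi_i^*,|w_i^*|)=0$. Lemma \ref{lem:curvature} shows that this point minimizes $q_i$ and that $|w_i^*|\ge\beta/\lambda$.

If $p=0$, then \eqref{eq:minorant} is an equality everywhere. If $p\ne0$, then $\beta>0$ and $\sigma_iw_i^*>0$. For each pair with $\sigma_ip_n>0$, Lemma \ref{lem:scalar}(a) gives $z_{in}^*\ne0$ in the limit, so $h(t)=d_{in}t$ near $z_{in}^*$. Thus in either case \eqref{eq:minorant} holds near $x^*$, with equality at $x^*$. By \eqref{eq:dual} and \eqref{eq:qgrowth}, all feasible $x$ near $x^*$ satisfy
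\[
F(x)-F^*\ge\frac1{6\chi}\sum_i\Bigl(J(\xi_i-\xi_i^*)+\frac\lambda2(w_i-w_i^*)^2\Bigr)\ge\frac\lambda{12\chi}\|\bW-\bW^*\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:complexity}}]
Keep the notation of the preceding proof, but let $\lesssim$ hide absolute powers of $\Gamma=\Lambda\exp(B)/\bar\eps$. Since $-p=\nabla R(z_2^k;y)$, we have $y_np_n\ge1/(1+\exp(B))$ for all $n$ and $k$. In particular, the signs of $p$ never change, and $\beta\gtrsim1$.

Call $k$ \emph{quiet} if $D_k\le\Gamma^{-c_1}$, where $c_1$ is a sufficiently large absolute constant. Once $c_1$ is large enough for Lemma \ref{lem:curvature} to apply, the implicit exponents in the distance and margin estimates below do not depend on it.

Let $k$ be quiet, and let $\hat x$ minimize $F$ over $\cO_k$. Since $F(\hat x)\le F(\tilde x)$, inequalities \eqref{eq:model}, \eqref{eq:qpl} and \eqref{eq:eta} show that $\sum_i(q_i-\min q_i)\lesssim D_k$ at both $\hat x$ and $\tilde x$. By \eqref{eq:qgrowth}, both points are within $\lesssim\sqrt{D_k}$ of the minimizers of the $q_i$ in the coordinates $(\xi_i,|w_i|)$. Therefore
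\begin{equation}\label{eq:near}
\|\hat{\bW}-\bW^k\|+\|\hat z_1-z_1^{k+1}\|\lesssim\sqrt{D_k}.
\end{equation}
Those minimizers have $u^\circ\ge\beta/\lambda$, so $|w_i^k|\ge\beta/(2\lambda)\gtrsim1$ when $c_1$ is large. Lemma \ref{lem:scalar}(a) then gives $|z_{in}^{k+1}|\gtrsim1$ whenever $\sigma_iy_n>0$.

For large $c_1$, these margins exceed the bound in \eqref{eq:near}, and also the length of every accepted $W$- or $z_1$-update in a quiet iteration. This has two consequences. First, $\hat x$ satisfies \eqref{eq:region} strictly, so it is a local minimizer. Second, $\cO_{k+1}=\cO_k$ whenever $k$ and $k+1$ are both quiet.

Now fix $c_1$. At most $F^0\Gamma^{c_1}$ indices are not quiet, so there are $\lesssim1$ maximal runs of quiet indices. Within a run, $F_k^*$ is constant. If $k$ is the $j$-th index of a run and is not its last, then $F^{k+1}\ge F_k^*$. Theorem \ref{thm:shallow}(a) gives
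\[
D_k\le F^k-F_k^*\le(1-\bar\eps^{\,2}\Lambda^{-c})^{j-1}F^0.
\]
By \eqref{eq:near}, all but $\lesssim\log(1/\delta)$ indices of each run satisfy $\|\hat{\bW}-\bW^k\|\le\delta$. Adding the counts proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:deep}}]
Fix an offset for which Lemma \ref{lem:generic} holds. We may discard the zero offset, so that \eqref{eq:zL} is used. The set of limit points is compact, and $F=F^*$ on it. Cover it by finitely many neighborhoods from Lemma \ref{lem:generic}. All late iterates lie in their union. By Lemmas \ref{lem:decrease} and \ref{lem:residual}, for large $k$,
\[
F^{k+1}-F^*\le C\res(x^{k+1})^2\le C'(F^k-F^{k+1}).
\]
This is the claimed inequality with $C_1=C'/(1+C')$. Since $\|x^{k+1}-x^k\|^2\le\frac4\rho(F^k-F^*)$, the iterates converge R-linearly. The limit is stationary by Theorem \ref{thm:stationary}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:stall}}]
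Take scalar variables, ReLU, $X=\rho=\lambda=1$ and $R(z)=\frac12(z-1)^2$. For $t\ge1$, put
\[
W_1=t/2,\quad z_1=t,\quad a_1=t+\eps,\quad r=\frac1{2+a_1^2},\quad W_2=ra_1,\quad z_2=1-r.
\]
Then $z_2-W_2a_1=r$, and the partial derivatives in $W_1$, $W_2$ and $z_2$ vanish.

With $a_1$ fixed, mDLAM restricts $z_1$ to $[t,t+2\eps]$. The partial derivative in $z_1$ is $t/2>0$, so the left endpoint is optimal. With $z_1$ fixed, it restricts $a_1$ to $[t-\eps,t+\eps]$. The partial derivative in $a_1$ is $-r^2a_1<0$, so the right endpoint is optimal. The point is therefore fixed.

However, lowering $z_1$ and $a_1$ together is feasible. The derivative in that direction is $-t/2+r^2a_1<0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
In all three examples, take $X=0$, $\rho=\lambda=2$ and $W_1=0$. The curves lie in the cell where the hidden $z$-entries are positive and all slacks equal $\eps$. A variable that is eliminated below is set to its minimizer on this cell, so its partial derivative vanishes.

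(a) Take scalar variables and $R(z)=(z-2)^2$. Eliminating $z_2$ leaves
\[
2+(W_2-z_1)^2+\tfrac12W_2^2z_1^2\quad(z_1\ge0),
\]
and $2+W_2^2+z_1^2$ for $z_1\le0$. The point with $W_2=z_1=0$ is a global minimizer. Along $W_2=z_1=t$, the gap is $t^4/2$ and $\res^2=2t^6$.

(b) Take $n_1=1$, $N=2$ and $R(z)=\|z-Y\|^2$. Let $u_\pm=(1,\pm1)/\sqrt2$, and put
\[
a^\circ=2\sqrt2\,\eps,\quad T=2+(a^\circ)^2,\quad y_+^2=T^2/2,\quad y_-^2=T^2/2+T,
\]
with $Y=y_+u_+^Tu_++y_-u_-^Tu_-$. Write $a_1=au_++tu_-$ and $S=a^2+t^2$. Eliminating $z_2$ and $W_2$ leaves, up to a constant,
\[
H(S,a)=S-a^\circ a+\frac{Ta^2/2+y_-^2}{2+S}.
\]
At $(S,a)=((a^\circ)^2,a^\circ)$, the gradient of $H$ vanishes and its Hessian is positive definite. For small $t$, let $a(t)$ be the minimizer of $H(a^2+t^2,a)$ near $a^\circ$. The implicit function theorem makes it analytic in $t$.

The resulting gap is comparable to the minimum, over $a$ near $a^\circ$, of
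\[
(a^2+t^2-(a^\circ)^2)^2+(a-a^\circ)^2,
\]
and hence to $t^4$. The residual is the absolute value of the derivative of this gap, so it is $O(t^3)$. At $t=0$ we have $z_1=(\eps,\eps)$ and $s_1=2z_1>0$. The slacks are therefore optimal at their upper bounds, and the point is stationary.

(c) Take scalar variables. Choose $a^\circ>\eps$ with $16(a^\circ)^3(a^\circ-\eps)^3=\eps^4$, and put
\[
T=(a^\circ)^2+4(a^\circ)^2(a^\circ-\eps)/\eps .
\]
Let $R(z)=2|z-y|/\sqrt{1+T}$, with $y$ so large that $z_3<y$ at the points considered. Eliminating $z_3$, $W_3$ and $W_2$ leaves, up to a constant,
\[
(a_1-\eps)^2+\frac{z_2^2}{1+a_1^2}-\frac{(z_2+\eps)^2}{1+T}.
\]
For $a_1^2<T$, the minimizer in $z_2$ is $\eps(1+a_1^2)/(T-a_1^2)>0$. What remains is
\[
H(a_1)=(a_1-\eps)^2-\frac{\eps^2}{T-a_1^2}.
\]
Substitution gives $H'(a^\circ)=H''(a^\circ)=0$, and $H'''(a^\circ)<0$. At $a_1=a^\circ$, the values $s_1=2z_1$ and $s_2=2z_2/(1+a_1^2)$ are positive, so the point is stationary. Along $a_1=a^\circ-t$, the gap is positive and of order $t^3$, while the residual is of order $t^2$.

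It remains to bound the first iteration, which has no extrapolation. Along all three curves, every hidden entry satisfies
\[
0<p\le2z,\qquad s=p+O(\res),\qquad \res=o(p).
\]
Since $M=\rho+\tau_l\ge4$, Lemma \ref{lem:scalar}(a) selects the positive branch in each $z$-update. The slacks stay at $\eps$ because $s>0$. By induction over the blocks, the iteration stays in the same cell and moves each block by $O(\res)$. The gradient along the cell is then $O(\res)$ throughout, so the decrease is $O(\res^2)$. This is a fraction $o(1)$ of the gap.
\end{proof}

\end{document}
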